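# Multi-Target Search with a Multi-fidelity Camera: Tight Competitive Ratios for an Unknown Number of Point Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with a downward camera must find an unknown number of point targets on a square floor and then stop, with failure probability at most $\delta$. Both travel and sampling take time. At altitude $z$, the camera has a footprint of radius $z$, a smooth additive response, and Gaussian noise of size $z^\alpha$, where $\alpha>0$. At the lowest altitude it identifies targets exactly. We compare a single policy, on each configuration of at most $n$ targets, with the fastest equally reliable policy for that configuration. For fixed $\delta\le1/4$ and in the worst case over the floor size, the best possible ratio has order $\ln n/\ln\ln n$ for $\alpha<1/2$, $\ln n$ for $\alpha=1/2$, $n^{1-\alpha}$ for $1/2<\alpha<1$, and $1$ for $\alpha\ge1$. An explicit algorithm attains these ratios without a prior and without knowing $n$.

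## I. Introduction

A searching vehicle can climb to see more of the floor, at the price of a weaker signal. Wei, Tan and Srivastava [1] studied this fidelity-coverage trade-off for an unknown number of stationary targets, counting both travel and sampling time. They modeled the detector score by a multi-fidelity Gaussian process (GP) and bounded the expected time to classify one location. That bound leaves open how much time altitude saves, and how close a policy can come to one tailored to the true target positions.

In this paper, we answer both questions in a model where the score is generated directly by point targets. We keep the vehicle and time model of [1], and replace the GP prior by guarantees that hold for every configuration. We make no claim about the GP model itself.

Altitude-dependent sensing is used in quadtree search [2] and informative path planning [3], and successive elimination has been analyzed for source seeking [4]. Sample complexity bounds are known for search with measurement-dependent noise [5] and for adaptive sparse recovery [6]–[8], but they do not charge for travel. The normalization in [6]–[8] corresponds to $\alpha=1$, and our lower bound for $\alpha\ge1$ is an analogue of the one in [8].

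Travel is central in online exploration. The nearest-neighbor rule [9] and hierarchical depth-first search [10] have ratio $O(\ln n)$ on graphs whose edges are revealed without noise. Alon and Azar [11] proved an $\Omega(\ln n/\ln\ln n)$ bound for online Steiner trees in the plane. Dobrev et al. [12] study a drone that must keep in view targets announced on a line. Our recursion follows the idea of [10], and one of our hard instances uses rows at geometric scales in the spirit of [11]. We know of no earlier tight competitive ratio for finding hidden targets with a noisy, altitude-dependent sensor.

Our contributions, under assumptions (A1)–(A3) below, are as follows.

- We determine, up to constants, the least expected time that a reliable policy can achieve on each configuration.
- We design Descend-and-Climb Search (DCS), which is within a factor $O(\rho_\alpha(n))$ of that time on every configuration of at most $n$ targets. The constant does not depend on $\delta$ or on the side $R$ of the floor.
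- We prove that this factor is optimal among all adaptive randomized policies, for fixed $\delta$ and suitable $R$. We also find the optimal worst-case time for fixed $\delta$ and $n\le R^2$.

| Noise exponent | Ratio $\rho_\alpha(n)$ | Worst-case time |
|---|---|---|
| $0<\alpha<1/2$ | $\ln n/\ln\ln n$ | $R\sqrt n$ |
| $\alpha=1/2$ | $\ln n$ | $R\sqrt n$ |
| $1/2<\alpha<1$ | $n^{1-\alpha}$ | $R^{2\alpha}n^{1-\alpha}$ |
| $\alpha\ge1$ | $1$ | $R^2$ |

Section II formulates the problem and Section III presents DCS. Section IV describes a hard family of configurations, Section V contains the proofs, and Section VI concludes.

## II. Problem Description

The floor is $D=[0,R]^2$ with $R\ge4$. The targets form an unknown finite set $P\subset D$. The vehicle has position $(x,z)\in\mathbb R^2\times[1,\infty)$ and starts at altitude $1$ above the origin. It moves at unit speed between sampling points, and each sample takes one unit of time.

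### A. Multi-fidelity Sensing Model

The camera has a fixed number $q$ of pixels, where $q=1$ corresponds to one detector score per frame. A sample at $(x,z)$ returns

$$y=\sum_{p\in P}\psi\Big(\frac{p-x}{z}\Big)+z^\alpha\xi,\qquad \xi\sim N(0,I_q),$$

with independent noise across samples. The exponent $\alpha>0$ and the response $\psi:\mathbb R^2\to\mathbb R^q$ are known. The *footprint* of the sample is the closed disk of radius $z$ about $x$. We assume the following.

**(A1)** The components of $\psi$ are nonnegative and vanish outside the unit disk. Their sum is at most $1$ everywhere and at least $1/2$ on the disk of radius $1/2$.

**(A2)** For some $\Gamma\ge1$ and integer $\sigma\ge1$, every partial derivative of $\psi$ of every order $g\ge1$ has norm at most $\Gamma^g(g!)^\sigma$.

**(A3)** A sample at altitude $1$ also lists the exact positions of the targets in its footprint. These targets are then *identified*.

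The standard bump $\exp(1-1/(1-|u|^2))$ satisfies (A1) and (A2). The smoothness assumption (A2) is used only in lower bounds. For Poisson targets, the noise-free score is a stationary field with correlation length proportional to $z$, which agrees with the ordering of length scales in [1].

### B. Objective of the Search Algorithm

A policy chooses sampling points adaptively, possibly at random, and decides when to stop. Let $T$ be its total time. Fix $\delta\in(0,1/4]$. A policy is *$\delta$-correct* if, for every $P$, it stops with an unidentified target with probability at most $\delta$. Define

$$\mathrm{OPT}(P)=\inf\{\mathbb E_P T:\ \text{the policy is }\delta\text{-correct}\}.$$

The policy in this infimum may be tailored to $P$. We seek one policy that makes $\mathbb E_PT/\mathrm{OPT}(P)$ small for all $P$.

Let $L=L(P)$ be $R$ plus the infimum time in which a vehicle that knows $P$ can identify every target. Put

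$$V=\min\{R^2,\ R^{2\alpha}\ln(1/\delta)\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\psi$.

## III. Descend-and-Climb Search Algorithm

If $V=R^2$, which includes every $\alpha\ge1$, DCS sweeps a unit grid at altitude $1$. This identifies all targets in time $CR^2$. Otherwise it descends to one target and then searches around the targets already found, from increasing altitudes.

### A. Probing

The procedure $\mathrm{Probe}(x,z,\varepsilon)$ takes a power of two $z\ge2$ and a tolerance $\varepsilon\le1/4$. It starts and ends at $(x,1)$. Put $x_0=x$ and $h_i=z/2^i$. In step $i=1,\dots,\log_2z$, the vehicle visits the 81 points

$$x_{i-1}+(h_i/2)\{-4,\dots,4\}^2$$

at altitude $h_i$.

- If $h_i>1$, it takes $\lceil400q\,h_i^{2\alpha}(i+\ln(1/\varepsilon))\rceil$ samples at each point. It sums the pixels, subtracts the contribution of identified targets, and averages. The point with the largest average is $x_i$.
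- If $h_i=1$, it samples each point once, stopping if a new target is identified. In that case it chooses one new target, the *seed*, and samples once directly above it.

The targets newly identified by these last two samples form a *batch*. The probe *succeeds* if it produces a batch and *fails* otherwise.

### B. Exploration

Let $K\ge4$ be a power of two. Put $z_j=K^j$, and let $J$ be the least integer with $z_J>R$. A *$j$-cell* is a half-open square of the grid $z_j\mathbb Z^2$, so that $D$ lies in one $J$-cell. To *probe a $j$-cell* is to run Probe at its center with $z=2z_j$ and $\varepsilon=1/(40K^2)$.

For a batch $S$, the procedure $\mathrm{Explore}(j,S)$ starts and ends above the seed of $S$.

1. If $j=0$, return.
2. Call $\mathrm{Explore}(j-1,S)$. Let $A$ consist of $S$ and the targets identified in that call.
3. Tour the centers of the $j$-cells that meet $A$, by doubling a minimum spanning tree. Probe each cell repeatedly until a probe fails. After each success, with batch $S'$, fly to its seed, call $\mathrm{Explore}(j,S')$, and fly back.

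### C. Termination and Fidelity Selection

In round $i=1,2,\dots$, DCS runs Probe at the center of $D$, with $z$ the power of two in $[R,2R)$ and $\varepsilon=\delta2^{-i}$. If this probe fails, DCS stops. Otherwise it calls $\mathrm{Explore}(J,S)$ on the batch found.

For $\alpha\ge1/2$ we take $K=4$. For $\alpha<1/2$, the vehicle first averages $\lceil q(2R)^{2\alpha}\rceil$ pixel sums at altitude $2R$ above the center of $D$, which takes time $O(R)$. The average $Y$ is Gaussian, with mean in $[|P|/2,|P|]$ and variance at most $1$. We let $K$ be the least power of two that is at least $4+\sqrt{\ln(1+|Y|)}$.

## IV. An Illustrative Example

For a large integer $k$, put

$$B=k^{2\sigma+8},\qquad R=B^{k+1},\qquad r_j=B^j\quad(1\le j\le k).$$

Row $j$ consists of the *sites* $(ir_j,r_j)$ with $0\le i<R/r_j$. Divide it into $m_j=R/(kr_j)$ windows of $k$ consecutive sites. A *comb* is a configuration with exactly one target in each window of each row.

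A comb has at most $R$ targets. A vehicle that knows it can follow the bottom edge of $D$ and make one detour per target. Hence

$$L\le2R+\sum_j m_j(2r_j+1)\le5R.\tag{1}$$

Flying along every row instead costs about $kR$. Informally, a flight high enough to cover two rows is too high to resolve the finer one. Lemma 7 proves that time of order $kR$ is unavoidable.

## V. Analysis of DCS and Its Optimality

### A. Analysis of the Probe and the Benchmark

**Lemma 1 (*Probe*).** Probe$(x,z,\varepsilon)$ takes time at most $C(z+z^{2\alpha}\ln(1/\varepsilon))$. Any batch has diameter at most $3$ and lies within $4z$ of $x$. If an unidentified target lies within $z$ of $x$, the conditional probability of failure is at most $\varepsilon$.

*Proof.* The time bound is a geometric sum. Step $i$ displaces the center by at most $3h_i$, which gives the distance bound. The two samples defining a batch are at most $1$ apart, which gives the diameter bound.

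By Gaussian tails, all 81 averages in step $i$ are within $1/5$ of their means, except with probability $\varepsilon2^{-i}$. Suppose this holds in every step, and that an unidentified target lies within $h_{i-1}$ of $x_{i-1}$. Some grid point is within $h_i/2$ of it, and so has mean at least $1/2$. The mean at $x_i$ is then positive, so an unidentified target lies within $h_i$ of $x_i$. By induction, the last step identifies a target. ∎

The next lemma adapts the usual change of measure for bandits [13].

**Lemma 2 (*One additional target*).** Let $(P,p)$ be random with $p\notin P$, and suppose $\mathbb E_PT<\infty$. Let $E_{P,p}$ be an event on which the policy stops without sampling at altitude $1$ within distance $1$ of $p$. Let $a$ and $b$ be its probabilities under $P$ and under $P\cup\{p\}$, averaged over $(P,p)$. Then, with $(x_t,z_t)$ denoting the sampling points,

$$a\ln\frac1b-\ln2\le\mathbb E\,\mathbb E_P\sum_t\frac{\mathbf 1\{|x_t-p|\le z_t\}}{2z_t^{2\alpha}}.$$

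*Proof.* In the experiment with $P\cup\{p\}$, delete $p$ from all identification lists. This does not change the probability of $E_{P,p}$. The two experiments now differ only in their Gaussian means, by a vector whose norm is at most the displayed indicator. By the chain rule, the right side bounds their relative entropy. Data processing bounds that entropy below by the binary relative entropy $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. ∎

**Theorem 3 (*Optimal time for a given configuration*).** Under (A1) and (A3), every $P$ satisfies

$$c(L+V)\le\mathrm{OPT}(P)\le C(L+V).$$

*Proof.* If $V=R^2$, a sweep gives the upper bound. Otherwise, follow a route of time at most $L$ that identifies $P$, and probe all of $D$ once with $\varepsilon=\delta$. Stop if the probe fails, and sweep $D$ if it succeeds. This policy is $\delta$-correct on every configuration and takes time at most $C(L+V)$ on $P$.

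Now take a $\delta$-correct policy with $t=\mathbb E_PT<\infty$. By the definition of $L$, we have $t\ge\frac34(L-R)$.

Choose $p\in D\setminus P$ with $|p|\ge R$. No footprint contains $p$ before time $(R-1)/\sqrt2\ge R/2$. Thus $\mathbb P_P(T<R/2)=\mathbb P_{P\cup\{p\}}(T<R/2)\le\delta$, and $t\ge3R/8$.

It remains to show $t\ge cV$, and we may assume $t\le R^2/13$. Apply Lemma 2 with $p$ uniform on $D$ and the largest permitted event. Then $a\ge1-\pi t/R^2\ge3/4$ and $b\le\delta$. Therefore

$$\tfrac14\ln(1/\delta)\le t\,\sup_{z\ge1}\frac{\min\{1,\pi z^2/R^2\}}{2z^{2\alpha}}\le\frac{2t}{R^{2\min\{\alpha,1\}}},$$

which gives $t\ge cV$. ∎

### B. Analysis of the Expected Search Time

In this subsection $\alpha<1$, $K$ is fixed, and $\varepsilon=1/(40K^2)$. We use the following notation.

- $N_j(A)$ is the number of $j$-cells that meet a set $A$.
- $\kappa_j$ is the number of components of $P$ when targets at distance at most $z_j$ are joined.
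- $c_j$ is the number of calls of Explore at level $j$ in the whole run.
- A $j$-cell is *live* if an unidentified target lies within $z_j$ of it. A failed probe of a live cell is a *miss*, and $\mu_j$ counts the misses at level $j$.
- For $0\le j<J$, a *$j$-piece* is the set $A$ formed in step 2 of a call at level $j+1$.

There are $c_{j+1}$ $j$-pieces. They are formed during disjoint time intervals and partition the identified targets. Every success identifies a new target, so the total number of probes is bounded for given $P$ and $K$.

**Lemma 4 (*Effect of misses*).** For $1\le j<J$,

$$c_{j+1}\le\kappa_j+10\mu_j,\qquad\sum_{j\text{-pieces }A}N_j(A)\le N_j(P)+\mu_j,\qquad\mathbb E\mu_j\le2\varepsilon\,\mathbb Ec_j.$$

*Proof.* Each target of a $j$-piece belongs to the set toured by one of the level-$j$ calls made while the piece is formed. Hence every $j$-cell that meets the piece receives a failed probe during that period. If the cell is still live at the end of the period, that probe was a miss.

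In particular, among the pieces that meet a given cell, all but the last have a miss at that cell. This proves the second inequality.

Call a $j$-piece *clean* if no level-$j$ miss occurs during its formation. At most $\mu_j$ pieces are not clean, and each $j$-cell meets at most one clean piece. At most $\kappa_j$ pieces are unions of components.

Any other clean piece $A$ contains a target within $z_j$ of a target $p\notin A$. Since $A$ is clean, $p$ belongs to an earlier piece. The failed probe of the cell of $p$ during that earlier piece was a miss, and we charge $A$ to it. A piece charged to this miss meets one of the nine cells in the $3\times3$ block around that cell. So each miss is charged at most nine times, which proves the first inequality.

Finally, at most $\mu_j+c_j$ probes of live $j$-cells occur. Lemma 1 gives $\mathbb E\mu_j\le\varepsilon\,\mathbb E(\mu_j+c_j)$, and the third inequality follows. ∎

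**Lemma 5 (*Time for a given $K$*).** Put $\tau_j=z_j+z_j^{2\alpha}\ln K$. The rounds of Section III-C form a $\delta$-correct policy with

$$\mathbb E_PT\le C\Big[R+R^{2\alpha}\ln\frac1\delta+\tau_1N_0(P)+\sum_{j=1}^{J-1}\tau_{j+1}\Big(\kappa_j+\frac{N_j(P)}K\Big)\Big].\tag{2}$$

*Proof.* A wrong stop in round $i$ has probability at most $\delta2^{-i}$, so the policy is $\delta$-correct.

*The opening probes.* Within a round, consider the nesting depth of level-$J$ calls. It starts at $1$. Since $D$ lies in one $J$-cell, it rises by one at each level-$J$ success and falls by one at each level-$J$ failure. While a target remains unidentified, that cell is live, so $2^{-\text{depth}}$ is a supermartingale. The round therefore leaves a target unidentified with probability at most $1/2$.

Thus round $i+2$ is reached with probability at most $2^{-i}$. By Lemma 1, the opening probes of all rounds, with the associated flights, cost $C(R+R^{2\alpha}\ln(1/\delta))$ in expectation.

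*The time at one level.* A batch found by probing a $j$-cell lies within $9z_j$ of every point of that cell. By induction over the recursion, every $j$-piece is connected when targets at distance at most $10z_j$ are joined.

Let $A$ be a $(j-1)$-piece. Its tour in step 3 has length at most $Cz_jN_j(A)$. Also, the centers of its $(j-1)$-cells lie on a curve of length at most $24z_{j-1}N_{j-1}(A)$. A set within distance $z$ of a curve of length $\ell$ meets at most $C(1+\ell/z)$ grid cells of side $z$. Hence

$$N_j(A)\le C\big(1+N_{j-1}(A)/K\big).$$

At level $j$ there are $\sum_AN_j(A)$ failed probes, summed over $(j-1)$-pieces, and at most $c_j$ successful ones. Including the tours and the flights to and from seeds, they cost at most $C\tau_j$ each. By Lemma 4, the time at level $j\ge2$ is at most

$$C\tau_j\big(c_j+(N_{j-1}(P)+\mu_{j-1})/K\big).\tag{3}$$

The time at level $1$ is at most $C\tau_1c_1$, since batches have bounded diameter. Distinct seeds are more than $1$ apart, so $c_1\le4N_0(P)$.

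*The sum over levels.* Let $X=\sum_{j=1}^J\tau_j\mathbb Ec_j$. Since $\tau_{j+1}\le K^2\tau_j$, Lemma 4 gives

$$X\le4\tau_1N_0(P)+\sum_{j=1}^{J-1}\tau_{j+1}\kappa_j+20\varepsilon K^2X.$$

The last term equals $X/2$ and can be absorbed on the left. Also $\sum_{j=1}^{J-1}\tau_{j+1}\mathbb E\mu_j\le2\varepsilon K^2X\le X$. Summing (3) proves (2). ∎

**Lemma 6 (*Geometry of a short route*).** If $|P|\le n$, then for $0\le j<J$,

$$N_j(P)\le C\min\{n,\ L/z_j,\ R^2/z_j^2\},\qquad\kappa_j\le4N_j(P).$$

Moreover, $\sum_{j=1}^{J-1}z_j\kappa_j\le CL$.

*Proof.* There is a polygonal route of length at most $L$ such that every target is within $1$ of a vertex and every vertex is within $1$ of a target. Since $1\le z_j\le R\le L$, the bounds on $N_j(P)$ follow. Each quarter of a $j$-cell meets at most one component, so $\kappa_j\le4N_j(P)$.

For $j\ge1$, delete the legs of the route longer than $z_j/2$. The targets near each remaining part lie in one component, because $z_j/2+2\le z_j$. So $\kappa_j$ is at most one plus the number of deleted legs. A leg of length $\ell$ contributes at most $\sum_{z_j<2\ell}z_j\le4\ell$ to the required sum, and $\sum_{j<J}z_j\le2R$. ∎

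Suppose that $\alpha<1/2$, or that $\alpha=1/2$ and $K=4$. Since $K\le z_j$ for $j\ge1$, we have $\tau_j\le Cz_j$. In the sum $\sum_{j<J}\min\{nz_j,L\}$, the terms with $z_j\le L/n$ total at most $2L$, and there are at most $1+\ln n/\ln K$ other terms. Lemmas 5 and 6 therefore give

$$\mathbb E_PT\le C\Big[R^{2\alpha}\ln\frac1\delta+L\Big(K+\frac{\ln n}{\ln K}\Big)\Big].\tag{4}$$

The two losses in (4) add rather than multiply. This is what allows a ratio below $\ln n$.

For any $\alpha<1$, take $K=4$ and $\beta=\max\{1,2\alpha\}$. Summing the geometric series $z_j^\beta\min\{n,R^2/z_j^2\}$ on both sides of $z_j=R/\sqrt n$ gives

$$\mathbb E_PT\le C\big[R^{2\alpha}\ln(1/\delta)+R^\beta n^{1-\beta/2}\big].\tag{5}$$

### C. Lower Bounds for Arbitrary Policies

**Lemma 7 (*One pass per row*).** For all sufficiently large $k$, every $\delta$-correct policy has $\mathbb E_PT>kR/2000$ on some comb $P$.

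*Proof.* Suppose not, and draw a comb uniformly. By Markov's inequality, with probability at least $1/4$ the policy identifies every target and stops by time $T_0=kR/1000\le R^2$.

Put $H_j=k^{2\sigma+7}r_j$. A site of row $j$ is *inspected* when it lies in the footprint of a sample of altitude at most $H_j$.

*Step 1: inspection requires travel.* Let $\varrho(x,z)=\sqrt{x_2^2+z^2}$ be the distance to the line containing the bottom edge of $D$. For $k>20$, the shells $\{r_j/4\le\varrho\le5H_j\}$ are disjoint and exclude the starting point. Let $\ell_j$ be the distance flown in shell $j$.

A sample that inspects row $j$ has $|x_2-r_j|\le z\le H_j$. Hence $r_j/2\le\varrho\le3H_j$ and $z\le\varrho$. The ball of radius $\varrho/2$ about the sampling point lies in shell $j$, and the vehicle flies at least $\varrho/2$ inside it. The interval $[x_1-\varrho,x_1+\varrho]$ contains the first coordinates of this ball and of the sites inspected.

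Choose disjoint intervals from this finite family greedily, longest first. Their triples cover all the intervals, and their balls are disjoint. A tripled interval contains at most $6\varrho/r_j+1\le8\varrho/r_j$ sites. So at most $16\ell_j/r_j$ sites of row $j$ are inspected.

If $T\le T_0$, some $j$ has $\ell_j\le R/1000$. At most $u_j=\lfloor0.016\,km_j\rfloor$ sites of that row are then inspected. List sites in order of first inspection, breaking ties from left to right. Let $G_j$ be the event that, within the first $T_0$ samples, all targets of row $j$ appear among the first $u_j$ sites listed in that row. We have shown that

$$\sum_j\mathbb P(G_j)\ge1/4.\tag{6}$$

*Step 2: high samples depend on a short summary.* Fix $j$ and put $g=k^2$. Divide row $j$ into blocks of $k^6$ windows. The *summary* of the row records, for each block, the power sums $\sum p_1^i$ over its targets, for $0\le i<g$.

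These sums are integers in $[0,R^g)$. Since $\ln R=O(k\ln k)$, a block has at most $R^{g^2}\le2^{k^6}$ summaries for large $k$. The row therefore has at most $2^{m_j}$ summaries. (This count is the classical one from the Prouhet–Tarry–Escott problem.)

A block has length $H_j/k^{2\sigma}$. For $z>H_j$, expand $\psi((p-x)/z)$ in $p_1$ about the center of the block, to degree $g-1$. By (A2), the remainder has norm at most

$$\Gamma^g(g!)^{\sigma-1}k^{-2\sigma g}\le(\Gamma/k^2)^{k^2}.$$

So two rows with the same summary give means that differ by at most $2R(\Gamma/k^2)^{k^2}\le R^{-2}$, at every sampling point above $H_j$.

Define a surrogate experiment in which, above altitude $H_j$, row $j$ is replaced by a fixed representative with the same summary. The noise has standard deviation at least $1$. By the chain rule and Pinsker's inequality, the first $T_0$ samples of the two experiments differ by at most $1/R$ in total variation.

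*Step 3: counting.* In the surrogate, fix the other rows, the noise sequence and the policy's randomness. Each observation is then determined by the summary and by which of the sites inspected so far are occupied.

On $G_j$, the run, and hence row $j$, can therefore be reconstructed from the summary and the ranks of the $m_j$ targets in the inspection list. There are $k^{m_j}$ equally likely rows, so

$$\mathbb P(G_j)\le\frac{2^{m_j}\binom{u_j}{m_j}}{k^{m_j}}+\frac1R\le(0.032\,e)^{m_j}+\frac1R\le8^{-m_j}+\frac1R.$$

Since $m_j\ge B/k$, this contradicts (6) for large $k$. ∎

**Lemma 8 (*Critical noise*).** Let $\alpha=1/2$, let $n$ be sufficiently large, and let $R=n^2$. Every $\delta$-correct policy has $\mathbb E_PT>\frac14R\ln n$ on some $P$ with $|P|\le n$ and $L(P)\le5R$.

*Proof.* Let $S=[0,R]\times[0,n]$. Any $P\subset S$ with $|P|\le n$ has $L\le2R+n(2n+1)\le5R$. Suppose that $\mathbb E_PT\le t=\frac14R\ln n$ for all such $P$.

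Let $\Pi$ be a homogeneous Poisson process on $S$ with mean size $n/2$, and let $p$ be an independent uniform point of $S$. The Mecke formula [14, Theorem 4.1] states that, for measurable $F\ge0$,

$$\mathbb E\sum_{p'\in\Pi}F(p',\Pi)=\tfrac n2\,\mathbb EF(p,\Pi\cup\{p\}).$$

Let $F(p',\Pi)$ be the probability of stopping with exactly $p'$ unidentified. These events are disjoint for different $p'$, so $\mathbb EF(p,\Pi\cup\{p\})\le2\delta/n$.

Let $P$ be $\Pi$ conditioned on $|\Pi|\le n$, an event of probability at least $1/2$. In Lemma 2, take the event that the policy stops, has identified all of $P$, and has not sampled at altitude $1$ within distance $1$ of $p$. Then

$$b\le\frac{4\delta}n\le\frac1n,\qquad a\ge\frac34-\frac{\pi t}{Rn}\ge\frac12.$$

A footprint of radius $z$ covers at most a fraction $2z/R$ of $S$. Lemma 2 gives $\frac12\ln n-\ln2\le t/R=\frac14\ln n$, which is false for large $n$. ∎

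**Lemma 9 (*Scattered targets*).** Let $\alpha\le1$ and $R=md$, with $m$ a positive integer and $d\ge1$. Divide $D$ into $m^2$ squares $Q_i$ of side $d$. Every $\delta$-correct policy has $\mathbb E_PT\ge cm^2d^{2\alpha}$ on some $P$ with one target per square.

*Proof.* Draw the targets $p_i\in Q_i$ independently and uniformly. We may assume that the expected time is finite. Give a sample at $(x,z)$ the weights

$$w_i(x,z)=\mathbf 1\{\text{its footprint meets }Q_i\}\,\min\{z/d,\,d/z\}^2\,z^{-2\alpha}.$$

A footprint meets at most $(2z/d+2)^2$ squares, so $\sum_iw_i\le16d^{-2\alpha}$. Let $W_i$ be the sum of $w_i$ over the run.

Fix $i$ and the other targets. Halt the policy just before its accumulated weight $w_i$ would exceed a constant $\gamma$. Let $E$ be the event that the halted run samples at altitude $1$ within distance $1$ of $p_i$. Deleting $p_i$ from identification lists does not change $\mathbb P(E)$, and we do so.

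Consider a reference experiment in which $p_i$ is never listed, contributes nothing when $z\le d$, and is replaced by the center of $Q_i$ when $z>d$. Its run is independent of $p_i$, so there $E$ has probability at most $\pi\gamma$.

Average the squared difference between the true and reference means over $p_i$. It vanishes unless the footprint meets $Q_i$. It is at most $\pi z^2/d^2$ for $z\le d$. It is at most $Cd^2/z^2$ for $z>d$, since $\psi$ is Lipschitz. By the chain rule, the relative entropy of the reference law of $(p_i,\text{run})$ with respect to the true law is at most $C\gamma$.

By Pinsker's inequality, $\mathbb P(E)\le\pi\gamma+\sqrt{C\gamma}\le1/4$ for small $\gamma$. The full run identifies $p_i$ with probability at least $3/4$, so $\mathbb P(W_i>\gamma)\ge1/2$. Summing over $i$ gives $16d^{-2\alpha}\,\mathbb ET\ge m^2\gamma/2$. ∎

### D. The Optimal Competitive Ratio

Let $\rho_\alpha(n)$ be as in the table of Section I.

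**Theorem 10 (*Competitive ratio*).** Assume (A1)–(A3), $\alpha>0$ and $0<\delta\le1/4$.

(i) For every $R\ge4$, DCS is $\delta$-correct. For every $n\ge16$ and every $P$ with $|P|\le n$,
$$\mathbb E_PT\le C\rho_\alpha(n)\,\mathrm{OPT}(P).$$

(ii) There are $c_\delta>0$ and $n_0$, depending only on $\alpha,\psi,\delta$, with the following property. For each $n\ge n_0$ there is an $R$ for which every $\delta$-correct policy has a configuration $P$ with $|P|\le n$ and
$$\mathbb E_PT\ge c_\delta\,\rho_\alpha(n)\,\mathrm{OPT}(P).$$

*Proof.* (i) By Theorem 3, it suffices to show $\mathbb E_PT\le C\rho_\alpha(n)(L+V)$. This is immediate if $V=R^2$. Otherwise $\alpha<1$ and $V=R^{2\alpha}\ln(1/\delta)$. For $1/2<\alpha<1$, use (5). For $\alpha=1/2$, use (4) with $K=4$.

For $\alpha<1/2$, the function $\rho_\alpha$ is increasing on $[16,\infty)$, so we may take $n=\max\{|P|,16\}$. Jensen's inequality gives $\mathbb EK\le C\sqrt{\ln n}$. If $|P|\ge16$, then $\mathbb P(Y<n/4)\le e^{-n^2/32}$, and hence $\mathbb E[1/\ln K]\le C/\ln\ln n$. The same bound is trivial when $|P|<16$. Now apply (4) conditionally on $Y$ and average.

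(ii) For $\alpha<1/2$, take the largest $k$ with $B^{k+1}\le n$, so that $k\ge c\ln n/\ln\ln n$. For large $n$ we have $V\le R$. By (1) and Theorem 3, every comb has $\mathrm{OPT}\le CR$. Lemma 7 gives the claim.

For $\alpha=1/2$, the configuration of Lemma 8 has $\mathrm{OPT}\le CR\ln(1/\delta)$, which gives the claim.

For $1/2<\alpha<1$, take $m=\lfloor\sqrt n\rfloor$, and choose $d\ge4$ so large that $m^2d\le(md)^{2\alpha}$. A configuration with one target per square has $L\le Cm^2d$, and so $\mathrm{OPT}\le C(md)^{2\alpha}\ln(1/\delta)$. Lemma 9 gives a ratio of at least $cm^{2-2\alpha}/\ln(1/\delta)$.

For $\alpha\ge1$, the ratio is at least $1$ by definition. ∎

**Corollary 11 (*Time saved by altitude*).** Assume (A1)–(A3), fix $\delta\le1/4$, and put $\beta=\min\{2,\max\{1,2\alpha\}\}$. For $1\le n\le R^2$, the optimal worst-case expected time over configurations of at most $n$ targets is $\Theta(R^\beta n^{1-\beta/2})$.

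*Proof.* For $\alpha\ge1$, use the sweep and Theorem 3. For $\alpha<1$, the upper bound is (5). Put $m=\lfloor\sqrt n\rfloor$ and $d=R/m$. Lemma 9 gives the lower bound if $\alpha\ge1/2$ or $d<4$. In the remaining case, targets at the centers of the squares have $L\ge cm^2d$, and Theorem 3 applies. ∎

**Remark 1 (*Why the ratio is not monotone*).** Fix $\delta$. For $\alpha\le1/2$, checking that a list of targets is complete costs no more, in order, than crossing the floor. For $1/2<\alpha<1$, one wide view checks the whole list, whereas discovering the targets needs many separate views. For $\alpha\ge1$, even the check costs as much as a sweep.

## VI. Conclusions and Future Directions

For point targets and a camera satisfying (A1)–(A3), we determined the order of the optimal competitive ratio for every noise exponent $\alpha>0$ and fixed $\delta\le1/4$. Altitude improves the order of the worst-case time for sparse targets exactly when $\alpha<1$. When $\alpha<1/2$, a vehicle with no prior information needs only $O(\ln n/\ln\ln n)$ times the duration of an informed tour plus one crossing of the floor. No policy improves this order on all instances.

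The algorithm relies on additive scores and on exact identification at the lowest altitude. Saturating detectors, noisy identification and teams of vehicles remain open.
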